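# How Much Memory Does Low-Regret Link Rate Selection Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter picks one of $n$ rates in each slot and learns only whether its packet got through. Known algorithms with logarithmic regret keep counters that grow with the horizon $T$. We determine how much must be remembered by a transmitter that knows the slot number and carries one of $m$ states from slot to slot. We show that $n+2$ states suffice for $O(\log T)$ regret on every channel, and that this number is exactly minimal. With $n+1$ states, regret can be sublinear, but for every $\delta>0$ it reaches order $T^{1-\delta}$ on some fixed channel. With $n$ states it is linear. Further states affect only the coefficient of $\log T$. For fixed large $m$ and small throughput gap $\Delta$, the best coefficient is $\exp(\Delta^{-\Theta(1/m)})$, while $n+O(\log(1/\Delta))$ states bring it to nearly $1/\Delta$ per rate. The information-theoretically optimal coefficient is attainable on all channels with a unique best rate if and only if the memory is unbounded, however slowly it grows.**

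***Index Terms*—Link Rate Selection, Finite Memory, Regret Minimization, Storage Complexity.**

## I. Introduction

When a wireless channel changes too quickly to be measured, the transmitter has to learn its rate from ACK/NACK feedback. Early rate adaptation schemes such as Auto Rate Fallback [2] do this with a small state machine that reacts to runs of successes and failures. Such schemes are cheap, but they keep probing bad rates a constant fraction of the time. Bandit algorithms avoid this loss by accumulating statistics.

Gupta, Eryilmaz and Srikant [1] asked for low regret together with low computation and storage. Their Modified Thompson Sampling (MTS) algorithm achieves logarithmic regret with two counters per rate. The best possible coefficient of $\log T$ is the value of a program of Graves and Lai [3]. See [4], [5] for its use in rate selection and [6] for an algorithm that attains it in structured bandits. Thus the limit on regret is understood. We ask for the corresponding limit on storage.

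Two lines of work come closest. The first reduces the number of counters. Liau, Price, Song and Yang [7] obtain logarithmic regret with $O(1)$ words, that is, $O(\log(nT))$ bits; see also [8], [9]. This memory still grows with $T$. Lyu and Huang [10] obtain polynomial minimax rates for Lipschitz bandits with one bit, but their learner also chooses batch boundaries adaptively, which our model does not allow.

The second line, begun by Robbins [11], keeps the memory finite and asks only for consistency. Cover [12] showed that a finite memory and a clock give the optimal long-run reward with two arms. For testing $n$ hypotheses about a coin with vanishing error, $n+1$ states are necessary and sufficient [13], [14]. Without a clock, a finite memory loses a constant fraction of the reward [15]. To our knowledge, it was not known whether any memory of fixed size permits logarithmic regret.

We work in Cover's model. Our contributions are as follows:

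- We give an algorithm with $n+2$ states and logarithmic regret on every channel. It needs to know neither the horizon nor the gaps (Sections III-C and IV-A).
- We show that $n+2$ is minimal. With $n+1$ states no exponent below one holds for all channels, and with $n$ states regret is linear (Section V-A).
- We show that with $m\ge 2n+10$ states, the best coefficient of $\log T$ over channels with gaps at least $\Delta$ is $\exp(\Delta^{-\Theta(1/m)})$ as $\Delta\to0$. For fixed $n$, a coefficient polynomial in $1/\Delta$ takes $(1+o(1))\log_2\log(1/\Delta)$ bits (Sections IV-B and V-B).
- We attain the Graves–Lai coefficient with any unbounded memory (Section IV-C).

## II. Model and Problem Statement

There are $n\ge2$ rates, scaled so that $0<r_1<\dots<r_n=1$. As in [1], the channel state is drawn independently in each slot, and rate $i$ succeeds with unknown probability $\theta_i$. A *channel* is a vector in
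$$\Theta=\{\theta:1\ge\theta_1\ge\dots\ge\theta_n\ge0\}.$$
Write $\mu_i=r_i\theta_i$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If $i(t)$ is the rate used in slot $t$, the regret is
$$R_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\Delta_{i(t)}.$$

An *$m$-state policy* has a state $s_t$ in a set of size $m$, with $s_1$ fixed. It draws $i(t)$ from a distribution determined by $(t,s_t)$ and observes the outcome $X(t)\in\{0,1\}$. It then draws $s_{t+1}$ from a distribution determined by $(t,s_t,i(t),X(t))$.

All draws use fresh randomness. Nothing else is retained, not even the last rate. The slot number is free: a slotted system supplies it, it says nothing about the channel, and by [15] it cannot be dispensed with.

Let $D$ be the Bernoulli KL divergence, and let $\Theta_i$ be the set of channels on which rate $i$ is suboptimal. If $i$ is the unique optimal rate of $\theta$, the Graves–Lai coefficient is
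$$C^*(\theta)=\inf\Big\{\sum_{j\ne i}c_j\Delta_j:\ c\ge0,\ \sum_{j\ne i}c_jD(\theta_j,\lambda_j)\ge1\ \ \forall\lambda\in\Theta_i\text{ with }\lambda_i=\theta_i\Big\}.\tag{1}$$
Any policy whose regret is $o(T^\alpha)$ for all channels and all $\alpha>0$ has $\liminf R_\theta(T)/\log T\ge C^*(\theta)$ [3].

Below, $C$ denotes absolute constants, and $O_\theta(1)$ denotes terms independent of $T$. Sums over gaps run over suboptimal rates.

## III. Algorithms

### A. Counter-based algorithms

MTS stores the numbers of successes and failures at each rate. Its coefficient of $\log T$ is at most $\sum_{j:r_j>\mu^*}\Delta_j/D(\theta_j,\mu^*/r_j)$ [1]. This sum is the cost of a feasible point of (1). The counters serve two purposes: they estimate the throughputs, and they record how much evidence has been collected.

### B. Challenges

1) A fixed number of states cannot hold estimates accurate enough to separate arbitrarily close throughputs.

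2) Logarithmic regret calls for an error probability near $1/T$ after $O(\log T)$ probes. But the error of a finite-state test decays subexponentially in its length [16].

Cover's run tests [13] overcome the first difficulty. For the second, we arrange them into a test of power one, in the sense of [17]. The current rate must prove that it is better than each rival. An optimal rate does so after $O(1)$ probes on average, while a suboptimal rate fails with constant probability. Repeating the test once per doubling of time makes the probability of holding a wrong rate decay geometrically, so the evidence never has to be stored.

### C. Finite-State Tournament algorithm

**Definition 1 (Vote).** A vote between rates $i$ and $j$ takes one slot. Choose $k\in\{i,j\}$ uniformly and transmit at rate $k$. After an ACK, the vote goes to $k$ with probability $r_k$. In all other cases it goes to the other rate.

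This is a paired form of the binarization in [18]. It satisfies
$$\mathbb P(\text{the vote goes to }i)=\tfrac12(1+\mu_i-\mu_j).\tag{2}$$

**Definition 2 (Routine and width).** A routine for $(i,j)$ is a finite list of instructions. Each takes one vote between $i$ and $j$ and, depending on the result, jumps to a later instruction or exits with $i$ or $j$. The width is the maximum over $u$ of the number of instructions after the $u$-th that are jump targets of the first $u$.

The transmitter holds an *incumbent* rate, which it uses whenever it is not voting. A timetable, fixed in advance, gives each routine its own window, with one slot per instruction. A routine for $(i,j)$ is executed only if the incumbent is $i$ when its window opens. Its exit value becomes the incumbent.

**Lemma 1.** *A timetable of routines of width at most $w$ can be run with $n+w$ states.*

*Proof.* Use one state for each incumbent and $w$ scratch states. Instruction $u$ is executed only in slot $u$ of the window. During execution, the state names the instruction to be executed next, and the transmitter uses rate $i$ until that instruction's slot arrives. After any slot there are at most $w$ possible next instructions. The slot number determines this list, as well as $i$ and $j$. Every routine exits within its window, so all routines can share the scratch states. ☐

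---

**Algorithm 1** Finite-State Tournament (FST)

**Duel**$(i,j,L)$: for each stage $\ell=1,\dots,L$, make $M_\ell=\lfloor 2^\ell/(16\ell^2)\rfloor$ trials.

1) In a trial, take votes until one goes to $j$ or $\ell$ have gone to $i$.
2) If $\ell$ have gone to $i$, exit with $i$.
3) If all trials of all stages fail, exit with $j$.

**Tournament**$(L)$: for each challenger $j=1,\dots,n$, and within that for each $i\ne j$, reserve a window for Duel$(i,j,L)$.

**Timetable:** start with incumbent 1. Epoch $k$ consists of slots $2^k,\dots,2^{k+1}-1$ and begins with Tournament$(\lfloor k/2\rfloor)$.

---

A duel has at most $2^L$ instructions. We omit the tournament in the finitely many epochs where it is empty or does not fit.

The only possible next instructions in a duel are the next vote of the current trial and the first vote of the next trial. So the width is two, and FST has $n+2$ states.

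## IV. Performance Analysis: Upper Bounds

### A. Logarithmic regret with $n+2$ states

Set $\delta_\ell(g)=\exp\big(1-(1+g)^\ell/(16\ell^2)\big)$.

**Lemma 2.** *If $\mu_i\le\mu_j$, then Duel$(i,j,L)$ exits with $i$ with probability at most $1/8$. If $g=\mu_i-\mu_j>0$, it exits with $j$ with probability at most $\delta_L(g)$. In that case its expected number of votes is at most*
$$V(g)=\exp\big(Cg^{-1}\log(2/g)\big),$$
*whatever the value of $L$.*

*Proof.* In the first case, (2) and a union bound give $\sum_\ell M_\ell2^{-\ell}\le\pi^2/96<1/8$.

In the second case, a trial of stage $\ell$ succeeds with probability $p=((1+g)/2)^\ell$. The stage therefore fails with probability at most $e^{-pM_\ell}\le\delta_\ell(g)$. Stage $\ell+1$ uses at most $2^{\ell+1}$ votes and is reached only if stage $\ell$ fails. For $\ell\ge Cg^{-1}\log(2/g)$ we have $(1+g)^\ell\ge32\ell^3$, so $\delta_\ell(g)\le e^{1-2\ell}$. Summing over the stages gives the bound. ☐

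Fix a channel with at least one suboptimal rate, and let $g_0$ be its smallest positive gap. An *upset* is a duel in which an optimal incumbent is replaced by a suboptimal challenger.

**Lemma 3.** *From any initial incumbent, Tournament$(L)$ has the following properties.*

*(a) An upset occurs with probability at most $n\delta_L(g_0)$.*

*(b) The probability of having no upset and ending with a suboptimal incumbent is at most $1/8$. It is zero if the initial incumbent is optimal.*

*(c) The expected regret in duels with an optimal incumbent is at most $\sum_j\Delta_jV(\Delta_j)$.*

*Proof.* Each challenger takes part in at most one executed duel as challenger. Parts (a) and (c) then follow from Lemma 2, because a duel between two optimal rates has no regret.

For (b), fix an optimal rate $j^*$. Without an upset, the incumbent stays optimal once it is optimal. So the event requires a suboptimal incumbent to survive the challenge of $j^*$. ☐

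Let $w_k$ be the probability that the incumbent is suboptimal at the start of epoch $k$, and let $u_k=n\delta_{\lfloor k/2\rfloor}(g_0)$. For large $k$, Lemma 3 gives, with room to spare,
$$w_{k+1}\le w_k/4+u_k.\tag{3}$$
Since $u_k$ decays doubly exponentially, $\sum_k2^ku_k<\infty$. Then (3) gives $\sum_k2^kw_k<\infty$. The regret in epoch $k$ is at most
$$2^k(w_k+u_k)+\sum_j\Delta_jV(\Delta_j).$$
Summing over epochs proves our first theorem.

**Theorem 1.** *FST has $n+2$ states and satisfies, on every channel,*
$$R_\theta(T)\le\sum_j\Delta_jV(\Delta_j)\,\log_2T+O_\theta(1).$$

*Remark.* With $n+1$ states one can still get $R_\theta(T)=O(T^{1-c(\theta)})$ for some $c(\theta)>0$. In epoch $k$, put $\ell=\lfloor k/2\rfloor$ and replace each duel by $2^\ell$ separate routines of width one. Each exits with $j$ if $\ell$ votes in a row go to $j$, and with $i$ otherwise. By (2), the tournament ends with an optimal incumbent except with probability $n(1-g_0)^\ell+\exp(-(1+g_0)^\ell)$. It occupies at most $n^2\ell2^\ell$ slots, and the claim follows by summing over epochs.

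### B. Reducing the coefficient

Additional states let us amplify votes before using them. The amplifier repeats a group of votes until they agree, a rejection device in the spirit of von Neumann [19].

**Definition 3 (Level-$q$ vote).** Fix integers $\ell\ge2$ and $N$. A level-0 vote is a vote. A level-$q$ vote makes up to $N$ rounds. In each round it takes level-$(q-1)$ votes until two disagree or $\ell$ agree, and in the latter case it returns their common value. It aborts if all rounds fail or if any vote inside it aborts.

Write each round as one level-$(q-1)$ vote followed by two blocks of $\ell-1$ such votes, one block for each value of the first. At any point, at most three jump targets lie outside the current lower-level vote: the next such vote, the second block, and the next round. By induction, the width is at most $3q+1$.

Let $g=\mu_i-\mu_j$. Each level raises the odds of $i$ against $j$ to the power $\ell$. Hence a level-$q$ vote returns $i$ with probability at most $1/2$ if $g\le0$. It returns $j$ with probability at most $e^{-2g\ell^q}$ if $g>0$.

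For $N=\infty$, each round is decisive with probability at least $2^{1-\ell}$. So the expected number of level-0 votes is at most $(\ell2^{\ell-1})^q$, and a finite $N$ only truncates the process. An abort requires at least $N$ votes. Given $s$, Markov's inequality therefore lets us choose $N$ so that, for all $q\le s$ and all $g$, the abort probability is at most $e^{-2\ell^s}$.

Now begin every duel with $s$ opening stages. Opening stage $q$ takes $q+3$ level-$q$ votes and exits with $i$ if all return $i$. At the first one that does not, it moves to the next stage. The modified duel has width at most $3s+3$, and its length grows only by a constant.

If $g\le0$, the opening adds at most $\sum_{q\ge1}2^{-q-3}=1/8$ to the probability of exiting with $i$. It cannot increase the probability of an upset. So (3) still holds, and Theorem 1 holds with $V$ replaced by the new bound $V'$ on the expected number of votes.

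If $g>0$, opening stage $q$ fails with probability at most $f_q=2(q+3)e^{-2g\ell^q}$. With $f_0=1$,
$$V'(g)=\sum_{q=1}^s(q+3)(\ell2^{\ell-1})^qf_{q-1}+f_sV(g).\tag{4}$$
Suppose $g\ge\Delta$ and $\ell^s\ge\Delta^{-3}$. Then $g\ell^s\ge\max(\Delta^{-2},2^{2s/3})$, so $f_sV(g)\le C$. We use two choices of parameters.

- For $\ell=\lceil\Delta^{-3/s}\rceil$, (4) is at most $\exp(Cs\Delta^{-3/s})$.
- For $\ell=2$ and $s=\lceil3\log_2(1/\Delta)\rceil$, it is at most $C+C\sum_qq^24^qe^{-g2^q}\le Cg^{-2}\log^2(2/g)$.

**Theorem 2.** *Let $0<\Delta\le1/2$ and $s\ge1$. There are policies with logarithmic regret on every channel that satisfy the following bounds whenever all positive gaps are at least $\Delta$.*

*(a) With $n+3s+3$ states,*
$$R_\theta(T)\le n\exp(Cs\Delta^{-3/s})\log T+O_\theta(1).$$

*(b) With at most $n+9\log_2(1/\Delta)+6$ states,*
$$R_\theta(T)\le C\sum_j\frac{\log^2(2/\Delta_j)}{\Delta_j}\log T+O_\theta(1).$$

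### C. The optimal coefficient

To reach $C^*(\theta)$, we precede the tournaments by a two-stage test in the manner of Chernoff [20].

**Definition 4 (Audit of incumbent $i$ at integer level $b$).**

1) Use each rate $\lceil\sqrt b\rceil$ times, and let $\hat\theta$ be the vector of success frequencies.
2) Given integers $N_j\in[\sqrt b,b^2]$, say that $v\in[0,1]^n$ *passes* if
$$\sum_jN_jD(v_j,\lambda_j)\ge b+n\log(b^2+1)\quad\text{for all }\lambda\in\Theta_i.$$
Call $(N_j)$ *admissible* if every $v$ with $\|v-\hat\theta\|_\infty\le b^{-1/8}$ passes. Choose admissible counts that minimize $\sum_jN_j(r_i\hat\theta_i-r_j\hat\theta_j)$. If there are none, the audit fails.
3) Use each rate $j$ a further $N_j$ times. The audit succeeds if the vector of these new frequencies passes.

The number of states needed depends only on $n$ and $b$.

**Lemma 4.** *If $i$ is suboptimal, the audit succeeds with probability at most $e^{-b}$. If $i$ is the unique optimal rate, then as $b\to\infty$ the audit succeeds with probability $1-o(1)$ and has expected regret at most $(C^*(\theta)+o(1))b$.*

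*Proof.* On a channel $\lambda\in\Theta_i$, given the counts, a frequency vector $v$ has probability at most $\exp(-\sum_jN_jD(v_j,\lambda_j))$. There are at most $(b^2+1)^n$ such vectors. This proves the first claim.

For the second, Hoeffding's inequality puts both frequency vectors within $b^{-1/8}/2$ of $\theta$, except with probability $4n\exp(-b^{1/4}/2)$. The exceptional event contributes $o(1)$ to the regret. Outside it, the audit succeeds if admissible counts exist, and the estimated gaps are $1+o(1)$ times the true gaps.

Fix $\epsilon>0$ and a strictly positive feasible $c$ in (1) with cost at most $C^*(\theta)+\epsilon$. It remains to show that, for large $b$, the counts $N_i=b^2$ and $N_j=\lceil(1+\epsilon)bc_j\rceil$, $j\ne i$, are admissible.

Suppose not. Along a sequence $b\to\infty$, take violating pairs $v^b\to\theta$ and $\lambda^b\to\lambda$. Lower semicontinuity of $D$ gives
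$$\lambda_i=\theta_i,\qquad\sum_{j\ne i}c_jD(\theta_j,\lambda_j)\le\frac1{1+\epsilon}.\tag{5}$$
Also $r_k\lambda_k\ge\mu^*$ for some $k\ne i$. Strict inequality would contradict the feasibility of $c$. So $\lambda_k=\mu^*/r_k>\theta_k$, and $\lambda_k<1$ by (5).

For small $\zeta>0$, replace $\lambda_j$ by $\max(\lambda_j,\lambda_k+\zeta)$ for all $j\le k$. This leaves $\lambda_i$ unchanged, since $\lambda_i>\lambda_k$ if $i<k$. The new vector lies in $\Theta_i$, and the sum in (5) stays below one. This again contradicts feasibility. ☐

Let $M(t)$ be any nondecreasing unbounded budget of states. Use rate 1 until a large time $t_1$, and start epoch $k+1$ at
$$t_{k+1}=t_k\lfloor e^{b_k}/4\rfloor.$$
Epoch $k$ begins with an audit of the incumbent at level $b_k$. Only if the audit fails, it continues with $b_k$ copies of Tournament$(\lfloor\frac12\log_2t_k\rfloor)$. All other slots use the incumbent.

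Let the integers $b_k\ge3$ increase to infinity so slowly that $b_k\le\log\log t_k$ and epoch $k$ needs at most $M(t_k)$ states. For large $t_1$, the tests of epoch $k$ take at most $t_k$ slots.

Fix a channel with a unique optimal rate, and define $w_k$ as before. The probability $u_k$ of an upset in epoch $k$ decays faster than any power of $t_k$. Lemmas 3 and 4 give $w_{k+1}\le2e^{-b_k}w_k+u_k$, and hence
$$t_{k+1}w_{k+1}\le\tfrac12t_kw_k+t_{k+1}u_k.$$
So $\sum_kt_kw_k<\infty$.

With an optimal incumbent, the tournaments are run with probability $o(1)$, and their duels then cost $O(b_k)$. Thus epoch $k$ has regret at most
$$t_k(w_k+u_k)+t_{k+1}w_{k+1}+(C^*(\theta)+o(1))b_k.$$
Finally, $\log(t_{k+1}/t_k)\ge b_k-\log8$, so $\sum_{k:t_k\le T}b_k\le(1+o(1))\log T$.

**Theorem 3.** *For every nondecreasing unbounded $M(t)\ge1$, there is a policy using at most $M(t)$ states in slot $t$ such that, on every channel with a unique optimal rate,*
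$$\limsup_{T\to\infty}R_\theta(T)/\log T\le C^*(\theta).$$

### D. Discussion

Theorem 3 matches or improves the guarantee of MTS with a memory that grows arbitrarily slowly. Theorems 1 and 2 use the model only through (2). They therefore hold for every stochastic bandit with rewards in $[0,1]$, if the vote goes to the played arm with probability equal to its reward.

## V. Performance Analysis: Lower Bounds

The bounds in this section hold even for policies that know $T$ and the finite set of channels used in the proof.

### A. Fewer than $n+2$ states

Take $\eta\le1/4$ small enough that the vectors
$$\theta^a_j=\frac{r_1}{2r_j}\big(1+\eta\,\mathbb I\{j=a\}\big),\qquad a=1,\dots,n,$$
belong to $\Theta$. On channel $a$, rate $a$ is optimal and every other rate has gap $r_1\eta/2$. Let $\mathbb P^a$ be the law of the policy on this channel and $K_t^a$ its state transition matrix. Comparing ACK and NACK probabilities gives, with $\gamma=1-\eta$,
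$$K^a_t\ge\gamma K^b_t\quad\text{entrywise, for all }a,b.\tag{6}$$

Define $\kappa>1$ by $2^{1-\kappa}=2-1/\gamma$. Then $2/3\le2^{1-\kappa}\le\gamma$, and $\kappa\to1$ as $\eta\to0$.

**Lemma 5.** *If a path of states has probability $\pi^a$ on channel $a$, given its starting state, then $\pi^a\ge(\pi^b)^\kappa$ for all $a,b$.*

*Proof.* It suffices to treat one transition, with probabilities $x$ on $a$ and $y$ on $b$. If $y\le1/2$, then $x\ge\gamma y\ge y^\kappa$. If $y\ge1/2$, apply (6) to the complementary event to get $x\ge1-(1-y)/\gamma$. This affine function agrees with the convex function $y^\kappa$ at $1/2$ and at $1$, so it dominates $y^\kappa$ between them. ☐

**Definition 5 (Decoding error).** Let $e_t=\min_\phi\sum_a\mathbb P^a(\phi(s_t)\ne a)$, and let $\phi_t$ attain the minimum.

Randomized decoders do no better. Since $i(t)$ is one such decoder,
$$\sum_aR_{\theta^a}(T)\ge\frac{r_1\eta}2\sum_{t\le T}e_t.\tag{7}$$
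We have $e_1=n-1\ge1$. Also $e_{t+1}\ge\gamma e_t$, because $K_t^a\ge\gamma K_t^1$ and applying $K_t^1$ followed by $\phi_{t+1}$ is a randomized decoder of $s_t$.

**Case 1: $n+1$ states.** Fix $\epsilon\le1/4$ and suppose $e_T<\epsilon$. Let $t_0-1$ be the last time before $T$ with error at least $\epsilon$. Then $e_{t_0}\ge3\epsilon/4$, and $e_t<\epsilon$ throughout $[t_0,T]$.

At each of these times, $\phi_t$ gives every channel at least one state, and hence at most two. Call the state more likely on channel $a$, among those given to $a$, the *home* of $a$. Rename the states at each time so that the home of $a$ is $a$ and the remaining *spare* state is $0$. Then
$$\mathbb P^a(s_t=a)\ge\tfrac13,\qquad\mathbb P^b(s_t=a)<\epsilon\quad(b\ne a).\tag{8}$$

Let $Y_t$ be the first home visited during $[t,T]$, or $\phi_T(0)$ if there is none. Put $E_t=\sum_a\mathbb P^a(Y_t\ne a)$, so that $E_T=e_T$. We show that $E_{t_0}$ is large and that $E_t$ can hardly decrease.

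We first claim that
$$E_{t_0}\ge e_{t_0}/4.\tag{9}$$
This is clear if $t_0=T$. Otherwise, consider the paths that start in the spare state at $t_0$ and stop at the first home or at time $T$. Let $u$ be the first time by which the probability of having stayed in the spare state, on channel 1, falls below $1/2$. Set $u=T$ if there is no such time.

The paths that stop by time $u$ have total probability at least $1/2$ on channel 1. Each consists of a stay of probability at least $1/2$, followed by one more step. By Lemma 5 and (6), its probability on any channel is at least $2^{1-\kappa}\gamma\ge1/2$ times its probability on channel 1.

Hence there is one distribution $\nu$ such that, on every channel, the law of $Y_{t_0}$ given $s_{t_0}=0$ dominates $\nu/4$. Comparing with the decoder that returns $a$ in state $a$ and samples from $\nu$ in state $0$ proves (9).

Next, $Y_{t+1}$ can differ from $Y_t$ only through an *excursion*. This is a path that starts at a home $a$ at time $t$, passes only through the spare state, and stops at a home or at time $T$, with $Y_{t+1}=b\ne a$. Because there is only one spare state, an excursion is determined by its end times and end states. So there are at most $n(n+1)T^2$ excursions.

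Such an excursion creates an error on channel $a$, removes one on channel $b$, and has no effect on the others. Write $\pi=\pi^b$. By (8) and Lemma 5, its contribution to $E_{t+1}-E_t$ is
$$\mathbb P^a(s_t=a)\pi^a-\mathbb P^b(s_t=a)\pi^b\ \ge\ \tfrac13\pi^\kappa-\epsilon\pi\ \ge\ -\epsilon(3\epsilon)^{1/(\kappa-1)}.\tag{10}$$
The last step holds because the middle expression is negative only if $\pi^{\kappa-1}<3\epsilon$. Combining (9) and (10),
$$e_T\ge\tfrac3{16}\epsilon-n(n+1)T^2\epsilon(3\epsilon)^{1/(\kappa-1)}.$$
Choose $\epsilon=\frac14\big(16n(n+1)T^2\big)^{1-\kappa}$. Then $e_T\ge\epsilon/8$, whether or not $e_T<\epsilon$.

**Case 2: at most $n$ states.** Add unused states so that there are exactly $n$, and repeat the argument with $\epsilon=1/4$. There is no spare state, so every excursion is a single step. By (6), the left side of (10) is at least $(\gamma/3-\epsilon)\pi\ge0$. Hence $e_T\ge3/16$ for all $T$. This case is the bandit counterpart of Koplowitz's necessity result [14].

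Substitute both bounds into (7), choosing $\eta$ so that $2(\kappa-1)\le\delta$.

**Theorem 4.** *For every rate table and every $\delta>0$, there are $n$ fixed channels, each with a unique optimal rate, and a constant $c>0$ such that for all $T$:*

*(a) every policy with $n+1$ states has $\max_aR_{\theta^a}(T)\ge cT^{1-\delta}$;*

*(b) every policy with at most $n$ states has $\max_aR_{\theta^a}(T)\ge cT$.*

### B. Any fixed number of states

The coin problem [21]–[23] bounds the bias that a program of small width can detect, in terms of the program's length. Those bounds do not suffice here. Our programs have length $T$, and we must bound the much smaller *expected* number of probes of one rate. The following lemma on convex functions provides such a bound.

Write $S_rU(z)=\frac12(U(z-r)+U(z+r))$. If $U$ is convex, then $r\mapsto S_rU(z)$ is convex and nondecreasing for $r\ge0$. Moreover, $\mathbb EU(z+Z)\le S_rU(z)$ whenever $\mathbb EZ=0$ and $|Z|\le r$. A *kink* is a point where the slope changes.

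**Lemma 6.** *Let $K\ge2$ be an integer, $A_m=(9K)^m$, $\epsilon=2^{-(K-1)/2}$ and $W=(z-A_m,z+A_m)$. Let $U_{t_0},\dots,U_{t_1}$ be convex piecewise linear functions on $\mathbb R$. Suppose that for $t_0\le t<t_1$, the function $U_t$ has at most $m$ kinks in $W$, and that on the closure of $W$*
$$U_{t+1}\le S_1U_t,\qquad U_{t+1}\le U_t+c_t,$$
*where $c_t\ge0$. Then*
$$U_{t_1}(z)\le S_{A_m}U_{t_0}(z)+m\epsilon\sum_tc_t.$$

*Proof.* Take $z=0$ and use induction on $m$. If $m=0$, then $S_1U_t(0)=U_t(0)$, so $U_t(0)$ never increases.

*Step 1: reduction to crowded times.* Let $A=A_{m-1}$. Call $t<t_1$ *crowded* if some open subinterval of $W$ of length $2A$ contains $m$ kinks of $U_t$. Suppose $s<t$ and no time strictly between them is crowded. For $|y|\le A_m-2A$, the induction hypothesis gives
$$U_t(y)\le S_AU_{s+1}(y)+(m-1)\epsilon\sum_{s\le u<t}c_u.$$
Subtract the constant $(m-1)\epsilon\sum_{t_0\le u<t}c_u$ from each $U_t$, which preserves the hypotheses. Since $S_AS_1U_s\le S_{2A}U_s$, we now have
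$$U_t(y)\le S_{2A}U_s(y)\qquad(|y|\le A_m-2A).\tag{11}$$
It remains to show that $U_{t_1}(0)\le S_{A_m}U_{t_0}(0)+\epsilon\sum_tc_t$. If no time is crowded, this follows from (11).

*Step 2: a potential.* For crowded $t$, let $V_t$ be the maximum of the leftmost and rightmost affine pieces of $U_t$ in $W$. It has a single kink $z_t$, which lies between the extreme kinks of $U_t$ in $W$. We have $V_t\le U_t$, with equality at points of $W$ at distance at least $2A$ from $z_t$.

For $|j|\le K$, put $y_j=8Aj$, and let $a_j$ be probability weights proportional to $2^{-|j|/2}$. Define
$$\Phi_t=\sum_{|j|\le K-2}a_jV_t(y_j)+\sum_{K-1\le|j|\le K}a_jU_t(y_j).$$
We claim that for consecutive crowded times $s<t$,
$$\Phi_t\le\Phi_s+\epsilon\sum_{s\le u<t}c_u.\tag{12}$$

If $|y-z_s|\ge4A$ and $|y|\le8AK$, then $U_s$ is affine on $[y-2A,y+2A]$. So (11) gives
$$V_t(y)\le U_t(y)\le U_s(y)=V_s(y).$$
At most one term of $\Phi$ can therefore increase, namely one with $|y_j-z_s|<4A$. If $|j|\ge K-1$, then $a_j\le\epsilon$ and (12) follows.

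Otherwise let $G=V_t-V_s$. This function is convex on each side of $z_s$, and $G(z_s\pm4A)\le0$. Hence $G(y_j)\le\max(\beta,0)$, where $\beta=G(z_s)$. We may assume $\beta>0$ and, by symmetry, $z_t\le z_s$.

Then $G$ is affine on $[z_s,\infty)$. Since $y_{j+2}>z_s+12A$, we get $G(y_{j+2})\le-2\beta$. At $y_{j+2}$ we have $U_t=V_t$ and $U_s=V_s$, and $a_{j+2}\ge a_j/2$. So term $j+2$ falls by at least as much as term $j$ rises. This proves (12).

*Step 3: the two ends.* At the first crowded time $s$, (11) and $8AK+2A\le A_m$ give
$$\Phi_s\le\sum_ja_jS_{2A}U_{t_0}(y_j)\le S_{A_m}U_{t_0}(0).$$

Now let $s$ be the last crowded time. At $y=\pm2A$ we have $U_s(y)\le S_{2A}V_s(y)$. Indeed, either $U_s(y)=V_s(y)$, or $y$ lies in $[z_s-2A,z_s+2A]$, where $S_{2A}V_s$ is the chord of $U_s$. Using (11) and $a_0\le1/2$,
$$U_{t_1}(0)\le S_{4A}V_s(0)\le a_0V_s(0)+(1-a_0)S_{8A}V_s(0)\le\Phi_s.$$
Summing (12) completes the induction. ☐

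We apply the lemma to two channels. Let $\Delta\le\min(r_1/4,(r_2-r_1)/2)$. Both channels have success probability $1/2$ at rate 1 and $0$ at rates above 2, and
$$\theta_2=\frac{r_1/2-\Delta}{r_2},\qquad\theta'_2=\frac{r_1/2+\Delta}{r_2}.$$
Rate 1 is optimal on $\theta$ and rate 2 is optimal on $\theta'$. On each channel the smallest positive gap is $\Delta$.

Let $\xi$ be the likelihood ratio of $\theta'$ to $\theta$ for one outcome at rate 2. It has mean one under $\theta$, and $|\xi-1|\le\eta:=8\Delta/r_1$. Set
$$K=\Big\lfloor\tfrac19\big(r_1/(24\Delta)\big)^{1/m}\Big\rfloor,\tag{13}$$
and assume $K\ge2$.

For an $m$-state policy, let $P_t$ and $Q_t$ be the laws of $s_t$ under $\theta$ and $\theta'$. Define
$$U_t(\lambda)=\sum_s\big(P_t(s)-\lambda Q_t(s)\big)^+.$$
This function is convex and has at most $m$ kinks, located at the ratios $P_t(s)/Q_t(s)$. Let $\sigma_s$ be the probability of using rate 2 in state $s$ at time $t$. Subadditivity of the positive part gives
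$$U_{t+1}(\lambda)\le\sum_s\Big[(1-\sigma_s)\big(P_t(s)-\lambda Q_t(s)\big)^++\sigma_s\,\mathbb E_\theta\big(P_t(s)-\lambda\xi Q_t(s)\big)^+\Big].\tag{14}$$

Fix $\Lambda\ge1$ and put $h=3\Lambda\eta$. By (13), $A_mh\le\Lambda$, and in particular $h\le\Lambda/2$. For $\lambda\in[\Lambda,3\Lambda]$ we have $|\lambda\xi-\lambda|\le h$, so (14) gives $U_{t+1}\le S_hU_t$ there.

The term of a state $s$ increases in (14) only if its ratio is within $h$ of $\lambda$, and then by at most $\sigma_sP_t(s)$. So $U_{t+1}\le U_t+c_t$ on the same interval, where
$$c_t=\mathbb P_\theta\big(i(t)=2,\ \ P_t(s_t)/Q_t(s_t)\in[\Lambda/2,4\Lambda)\big).$$
Also $U_1(\lambda)=(1-\lambda)^+$ vanishes on this interval. Lemma 6, with $h$ as the unit of length, yields
$$U_t(2\Lambda)\le m\,2^{-(K-1)/2}\sum_{u<t}c_u.\tag{15}$$

Suppose both $R_\theta(T)$ and $R_{\theta'}(T)$ are at most $\sqrt T$. Then some $t\le T$ satisfies
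$$\mathbb P_\theta(i(t)\ne1)+\mathbb P_{\theta'}(i(t)=1)\le\frac2{\Delta\sqrt T}.$$
For this $t$ and $1\le\lambda\le\Delta\sqrt T/4$,
$$U_t(\lambda)\ge\mathbb P_\theta(i(t)=1)-\lambda\,\mathbb P_{\theta'}(i(t)=1)\ge\tfrac12.$$
Apply (15) with $\Lambda=1,8,8^2,\dots$ up to $\Delta\sqrt T/8$. The intervals $[\Lambda/2,4\Lambda)$ are disjoint, so no use of rate 2 is counted twice. Therefore
$$R_\theta(T)\ge\Delta\,\frac{2^{(K-1)/2}}{2m}\,\log_8\frac{\Delta\sqrt T}8.$$

**Theorem 5.** *Let $\theta,\theta'$ and $K\ge2$ be as above. Every $m$-state policy satisfies*
$$\liminf_{T\to\infty}\frac{\max\{R_\theta(T),R_{\theta'}(T)\}}{\log T}\ge\frac{\Delta\,2^{K/2}}{12m}.$$

For a fixed rate table and $\Delta\to0$, this has three consequences.

1) For fixed $m\ge2n+10$, take $s=\lfloor(m-n-3)/3\rfloor\ge m/6$ in Theorem 2(a). The logarithm of the best worst-case coefficient then lies between constant multiples of $\Delta^{-1/m}$ and $m\Delta^{-18/m}$.

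2) A coefficient polynomial in $1/\Delta$ requires $m\ge(1-o(1))\log(1/\Delta)/\log\log(1/\Delta)$. With Theorem 2(b), the number of bits needed is $(1+o(1))\log_2\log(1/\Delta)$.

3) By Section III-A and Pinsker's inequality, $C^*(\theta)$ and $C^*(\theta')$ are $O(1/\Delta)$. So no fixed memory stays within a constant factor of $C^*$ on all channels, and the unbounded budget in Theorem 3 is necessary.

## VI. Conclusion

Given a slot clock, logarithmic regret in link rate selection needs exactly two states beyond the $n$ that name the rate in use. The horizon places no further demand on memory. Additional states improve only the dependence on the gaps, and any unbounded memory recovers the optimal coefficient.

Our guarantees are asymptotic in $T$, and the additive terms $O_\theta(1)$ can be very large when the gaps are small. Their best dependence on memory remains open. So do the constant in the exponent $\Theta(1/m)$ and the factor $\log\log(1/\Delta)$ between the state counts given by Theorems 2(b) and 5.
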